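\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title[Rough sets without compatibility]{Rough sets defined by an equivalence and a tolerance without compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an equivalence $E$ and a tolerance $T$ on $U$, let $\RS(E,T)$ be the ordered set of the approximation pairs $(X_E,X^T)$. J\"arvinen, Kov\'acs and Radeleczki proved that it is a complete lattice if $T$ is compatible with $E$, and a regular double $p$-algebra under two further hypotheses. We give necessary and sufficient conditions for both conclusions, for arbitrary $E$ and $T$. For pairs with $E \subseteq T$, we find the weakest substitute for compatibility that is inherited by subsets of $U$, and we show that being a distributive lattice is equivalent to one first-order condition. When $E$ and $T$ are arbitrary, the distributive lattices $\RS(E,T)$ are, up to isomorphism, exactly the complete coatomic regular double $p$-algebras.
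\end{abstract}

\maketitle

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawl82}, an equivalence $E$ on a universe $U$ tells which objects cannot be told apart, and a set is known only through its lower and upper approximations. The resulting pairs form a complete lattice \cite{PomPom88}, which is a regular double Stone algebra \cite{Com93}. Similarity of objects is usually modelled by a \emph{tolerance}, that is, by a reflexive and symmetric relation. If both approximations are taken with respect to a tolerance, the pairs may fail to form a lattice; see \cite{JarRad14}.

J.~J\"arvinen, L.~Kov\'acs and S.~Radeleczki \cite{JKR19} proposed to use an equivalence $E$ for the lower approximation and a tolerance $T$ for the upper one. They call $T$ \emph{$E$-compatible} if $E \circ T \subseteq T$, or equivalently, if $x \, E \, y$ implies that $x$ and $y$ are $T$-related to the same objects. Their main theorem \cite[Theorem~3.1]{JKR19} says that the pairs then form a complete lattice. If, in addition, $T$ is induced by an irredundant covering and a condition called (CSub) holds, this lattice is a regular double $p$-algebra \cite[Theorem~4.7]{JKR19}. The first result was extended to several $E$-compatible tolerances in \cite{JKR19b}.

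Related work concerns other kinds of pairs. For a single binary relation, D.~Umadevi \cite{Uma15} described the Dedekind--MacNeille completion of the ordered set of rough sets. For a reflexive relation, the cases in which this completion is spatial and completely distributive are studied in \cite{JarRad24,JarRad26}. Multigranular rough sets, where two equivalences are combined inside each approximation, are treated in \cite{JarRad20,GKR22}. As far as we know, the pairs of \cite{JKR19} have not been characterized as lattices or as distributive lattices, and this is the aim of the present work.

Let us fix the notation. For a tolerance $T$ on $U$, we write $T(x) = \{y \mid x \, T \, y\}$, and for $X \subseteq U$,
\[ X_T = \{x \mid T(x) \subseteq X\} \quad \text{and} \quad X^T = \{x \mid T(x) \cap X \neq \emptyset\} = \bigcup_{x \in X} T(x). \]
The lower approximation preserves intersections, the upper approximation preserves unions, and
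\[ X^T \subseteq Y \iff X \subseteq Y_T, \qquad ((X^T)_T)^T = X^T. \]
The family $\wp(U)^T = \{X^T \mid X \subseteq U\}$ is a complete lattice whose joins are unions. The class of $x$ under an equivalence $E$ is $[x]_E$, and $\Def(E)$ is the complete Boolean lattice of all unions of $E$-classes. We put
\[ \rho(X) = (X_E,X^T) \quad \text{and} \quad \RS(E,T) = \{\rho(X) \mid X \subseteq U\}, \]
and order these pairs by inclusion in both coordinates. The universe may be infinite, and the axiom of choice is used freely.

We characterize the pairs $(E,T)$ for which $\RS(E,T)$ is a complete lattice (Theorem~\ref{Thm:Lattice}). Because this property is coNP-hard to decide, we also look for simple conditions that can replace compatibility. We find two, each best possible in its kind. The first applies when $E \subseteq T$ and is the weakest condition inherited by subsets of $U$ (Theorem~\ref{Thm:Hereditary}). The second is the weakest condition on equivalences $E$ and $F$ under which every $F$-compatible tolerance $T$ gives a complete lattice $\RS(E,T)$ with coordinatewise joins (Theorem~\ref{Thm:Graph}). The main theorem of \cite{JKR19} is a special case of both.

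We then prove that $\RS(E,T)$ is a regular double $p$-algebra whenever it is a distributive lattice, and we determine when this happens (Theorem~\ref{Thm:Distributive}). For $E \subseteq T$, the answer is a first-order condition, and none of the three hypotheses used in \cite{JKR19} is necessary. Finally, we identify all distributive lattices of the form $\RS(E,T)$ up to isomorphism (Theorem~\ref{Thm:Representation}).

The paper is arranged in the following way. Section~\ref{Sec:Completion} constructs a complete lattice containing $\RS(E,T)$. Section~\ref{Sec:Lattices} contains the results on the lattice property, Section~\ref{Sec:Distributive} those on distributivity, and Section~\ref{Sec:Representation} the representation theorem. We close with some remarks.

\section{Thin sets and a completion} \label{Sec:Completion}

From now on, $E$ is an equivalence and $T$ is a tolerance on $U$. No connection between them is assumed unless it is stated. We denote
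\[ \Sigma_E = \{x \mid [x]_E = \{x\}\}, \qquad \Sigma_T = \{x \mid T(x) = \{x\}\}, \qquad N = U \setminus \Sigma_E. \]

\begin{definition}
A set $X \subseteq U$ is \emph{thin} if it includes no $E$-class, that is, if $X_E = \emptyset$.
\end{definition}

Thin sets are subsets of $N$. Conversely, each $Y \subseteq N$ is the disjoint union of two thin sets, namely $Y \cap R$ and $Y \setminus R$, where $R$ contains exactly one element of each $E$-class. An $E$-class not included in $A \in \Def(E)$ is disjoint from $A$. Therefore,
\begin{equation} \label{Eq:Thin}
(A \cup X)_E = A \quad \text{whenever $A \in \Def(E)$ and $X$ is thin.}
\end{equation}
Let us define
\[ C(E,T) = \{ (A,(A \cup Y)^T) \mid A \in \Def(E) \text{ and } Y \subseteq N \}. \]
If $(A,B) = (A,(A \cup Y)^T)$ is such a pair, then $Y \subseteq B_T \cap N$, and hence
\begin{equation} \label{Eq:Recover}
B = (A \cup (B_T \cap N))^T.
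\end{equation}

\begin{lemma} \label{Lem:C}
\begin{enumerate}[\rm (a)]
\item $C(E,T)$ is a complete lattice containing $\RS(E,T)$, in which
\begin{equation} \label{Eq:Operations}
\bigvee_i (A_i,B_i) = \Big( \bigcup_i A_i, \bigcup_i B_i \Big) \quad \text{and} \quad
\bigwedge_i (A_i,B_i) = \big( A, (A \cup (B_T \cap N))^T \big),
\end{equation}
where $A = \bigcap_i A_i$ and $B = \bigcap_i B_i$.
\item Each element of $C(E,T)$ is the join of two elements of $\RS(E,T)$.
\item $\RS(E,T) = C(E,T)$ if and only if for each $Y \subseteq N$ there is a thin set $X$ with $X^T = Y^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The choice $A = X_E$ and $Y = X \setminus X_E$ shows that $\rho(X) \in C(E,T)$. It is clear that $C(E,T)$ is closed under coordinatewise unions. The proposed meet belongs to $C(E,T)$, and it is a lower bound because $A^T \subseteq B$ and $(B_T)^T \subseteq B$. Any lower bound $(A',(A' \cup Y')^T)$ with $Y' \subseteq N$ satisfies $A' \subseteq A$ and $Y' \subseteq B_T \cap N$, so it lies below the proposed meet.

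(b) Write $Y = Y_1 \cup Y_2$ with $Y_1$ and $Y_2$ thin. By \eqref{Eq:Thin}, $(A,(A \cup Y)^T) = \rho(A \cup Y_1) \vee \rho(A \cup Y_2)$.

(c) If $X$ is thin and $X^T = Y^T$, then $(A,(A \cup Y)^T) = \rho(A \cup X)$ by \eqref{Eq:Thin}. For the converse, note that $(\emptyset,Y^T) \in C(E,T)$ for all $Y \subseteq N$.
\end{proof}

A degenerate part of the universe has to be set aside. Let $U_0 = (\Sigma_T)_E$ be the union of the $E$-classes included in $\Sigma_T$. We say that $(E,T)$ is \emph{reduced} if $U_0 = \emptyset$. Note that $E \subseteq T$ implies $U_0 = \Sigma_T \subseteq \Sigma_E$.

\begin{lemma} \label{Lem:Reduction}
The restrictions $E'$ and $T'$ of $E$ and $T$ to $U \setminus U_0$ form a reduced pair, and $\RS(E,T) \cong \wp(U_0) \times \RS(E',T')$.
\end{lemma}

\begin{proof}
Neither $E$ nor $T$ connects $U_0$ with its complement, so the approximations are computed separately on these two sets. On $U_0$, the upper approximation is the identity map. Thus the pairs on $U_0$ are ordered like the subsets of $U_0$. Since $\Sigma_{T'} = \Sigma_T \setminus U_0$, no $E'$-class is included in $\Sigma_{T'}$.
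\end{proof}

The first part of the next proof is a variant of O.~Ore's argument for the existence of disjoint dominating sets in a graph \cite{Ore62}.

\begin{lemma} \label{Lem:Meets}
Let $(E,T)$ be reduced. There are sets $Z_1$ and $Z_2$ such that $Z_1^T = Z_2^T = U$ and $Z_1 \cap Z_2$ is thin. Each element of $C(E,T)$ is the meet of three elements of $\RS(E,T)$.
\end{lemma}

\begin{proof}
Choose from each $E$-class one element outside $\Sigma_T$, and let $R$ be the set of the chosen elements. Let $R_1$ be a maximal subset of $R$ in which no two distinct elements are $T$-related. Put $R_2 = R \setminus R_1$ and $Z_i = U \setminus R_i$. Each $x \in R_1$ is $T$-related to some $y \neq x$, and necessarily $y \in Z_1$. By maximality, each $x \in R_2$ is $T$-related to an element of $R_1 \subseteq Z_2$. Hence $Z_1^T = Z_2^T = U$, and $Z_1 \cap Z_2 = U \setminus R$ is thin.

Let $(A,B) \in C(E,T)$. By \eqref{Eq:Thin}, $(A \cup Z_1)_E \cap (A \cup Z_2)_E = A$. Also $A \subseteq (B_T)_E$ and $(B_T)^T = B$. So $(A,B)$ is the coordinatewise intersection of $\rho(A \cup Z_1)$, $\rho(A \cup Z_2)$ and $\rho(B_T)$, and therefore it is their meet.
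\end{proof}

For a reduced pair, $\RS(E,T)$ is thus both join-dense and meet-dense in $C(E,T)$. This means that $C(E,T)$ is its Dedekind--MacNeille completion; see \cite[Chapter~7]{DaPr02}.

\section{When the rough sets form a lattice} \label{Sec:Lattices}

We begin with the general criterion. Consider the following condition:
\begin{enumerate}
\item[(L)] For each $Y \subseteq N \setminus U_0$, there is a thin set $X$ with $X^T = Y^T$.
\end{enumerate}

\begin{theorem} \label{Thm:Lattice}
For an equivalence $E$ and a tolerance $T$ on $U$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\RS(E,T)$ is a complete lattice.
\item $\RS(E,T)$ is a join-semilattice.
\item $\RS(E,T)$ is a meet-semilattice.
\item Condition {\rm (L)} holds.
\end{enumerate}
If they hold and $U_0 \subseteq \Sigma_E$, then $\RS(E,T) = C(E,T)$, and the joins and meets are given by \eqref{Eq:Operations}.
\end{theorem}

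\begin{proof}
The last claim follows from (d) and Lemma~\ref{Lem:C}, because $N \setminus U_0 = N$ in that case. The set $X$ in (L) satisfies $X \subseteq Y^T \subseteq U \setminus U_0$, so (L) is a condition on $(E',T')$ only. By Lemma~\ref{Lem:Reduction}, the same is true of (a), (b) and (c). We may therefore assume that $(E,T)$ is reduced. By Lemma~\ref{Lem:C}(c), (d) is then equivalent to $\RS(E,T) = C(E,T)$. This equality implies (a), and (a) implies (b) and (c).

Suppose that $a,b \in \RS(E,T)$ have the join $s$ in $\RS(E,T)$, and let $c$ be their join in $C(E,T)$. Then $c \leq s$. By Lemma~\ref{Lem:Meets}, $c$ is a meet of elements of $\RS(E,T)$. Each of them is above $a$ and $b$, and so above $s$. Hence $c = s$. Now (b) and Lemma~\ref{Lem:C}(b) give $\RS(E,T) = C(E,T)$. Dually, Lemma~\ref{Lem:C}(b) shows that the meets existing in $\RS(E,T)$ agree with those of $C(E,T)$. Thus (c) and Lemma~\ref{Lem:Meets} give the same equality.
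\end{proof}

Condition (L) speaks about all subsets of $N \setminus U_0$. In the next two subsections we derive from it conditions that are easy to check. The third subsection shows that (L) itself is not of this kind.

\subsection{The weakest hereditary condition}

For $W \subseteq U$, let $E_W$ and $T_W$ be the restrictions of $E$ and $T$ to $W$. Compatibility is inherited by these restrictions, so it makes every $\RS(E_W,T_W)$ a complete lattice. For $E \subseteq T$, we determine exactly when this conclusion holds. The corresponding question for a single tolerance was raised and answered in \cite{JarRad14}. Our condition is the following:
\begin{enumerate}
\item[(H)] If $x \, E \, y$, $u \in T(x) \setminus T(y)$ and $v \in T(y) \setminus T(x)$, then $u \, E \, v$ and $T(u) \subseteq T(x) \cup T(y)$.
\end{enumerate}

\begin{theorem} \label{Thm:Hereditary}
Let $E$ be an equivalence and $T$ a tolerance on $U$ with $E \subseteq T$. The following are equivalent:
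\begin{enumerate}[\rm (a)]
\item $\RS(E_W,T_W)$ is a complete lattice for all $W \subseteq U$.
\item $\RS(E_W,T_W)$ is a lattice for all $W \subseteq U$ with at most five elements.
\item Condition {\rm (H)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c): Let $x,y,u,v$ be as in (H). Then $x \neq y$ and $u \neq v$. Since $[x]_E \subseteq T(x) \cap T(y)$, neither $u$ nor $v$ belongs to $[x]_E$. Suppose that $(u,v) \notin E$, and let $W = \{x,y,u,v\}$. The $E_W$-classes are $\{x,y\}$, $\{u\}$ and $\{v\}$. The upper approximation of $\{x,y\}$ in $W$ is $W$, but this is not so for any of the thin sets $\emptyset$, $\{x\}$, $\{y\}$. By Theorem~\ref{Thm:Lattice}, this contradicts (b). So the first conclusion of (H) holds for all choices of $x,y,u,v$.

Suppose next that there is $w \in T(u) \setminus (T(x) \cup T(y))$. If $w \notin T(v)$, we may apply the first conclusion to $u \, E \, v$, $w \in T(u) \setminus T(v)$ and $y \in T(v) \setminus T(u)$. This gives $w \, E \, y$, which is impossible because $w \notin T(y)$. Thus $w \in T(v)$. In $W = \{x,y,u,v,w\}$, the set $\{x,y\}$ is an $E_W$-class with the upper approximation $W \setminus \{w\}$. A subset of $W$ with this upper approximation contains none of $u,v,w$. It must then contain $x$ in order to reach $u$, and $y$ in order to reach $v$. So it is not thin, and again (b) is contradicted.

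(c)$\Rightarrow$(a): Both $E \subseteq T$ and (H) pass to restrictions, so it is enough to verify (L) on $U$. Let $Y \subseteq N$ and $Z = (Y^T)_T \cap N$. Then $Y \subseteq Z$ and $Z^T = Y^T$. From each $E$-class $K \subseteq Z$, choose distinct elements $x_K$ and $y_K$, named so that $T(y_K)$ is not a proper subset of $T(x_K)$. Let $X$ be obtained from $Z$ by deleting all the elements $x_K$. Then $X$ is thin, and it remains to show that $T(x_K) \subseteq X^T$ for each $K$.

Let $u \in T(x_K)$. If $u \in T(y_K)$, then $u \in X^T$, since $y_K \in X$. Otherwise, our naming guarantees that there is $v \in T(y_K) \setminus T(x_K)$. Using (H) twice, the second time with the roles of $x_K,u$ and $y_K,v$ exchanged, we get
\[ u \, E \, v \quad \text{and} \quad T(u) \cup T(v) \subseteq T(x_K) \cup T(y_K) \subseteq Y^T. \]
As $u \neq v$, both elements are in $N$, and hence in $Z$. At most one element of their class was deleted, so $u \in X$ or $v \in X$. Because $E \subseteq T$, we have $u \in X^T$ in both cases.
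\end{proof}

If $T$ is $E$-compatible, then $E \subseteq T$ and the premise of (H) is never satisfied. Theorem~\ref{Thm:Hereditary} shows that, for $E \subseteq T$, any sufficient condition for the lattice property that passes to restrictions must imply (H).

\begin{example}
Suppose that each object $x$ has a measured value $a(x) \in \mathbb{R}$ and an error bound $\varepsilon(x) \geq 0$. Define
\[ x \, E \, y \iff a(x) = a(y) \qquad \text{and} \qquad x \, T \, y \iff |a(x) - a(y)| \leq \varepsilon(x) + \varepsilon(y). \]
Then $E \subseteq T$. The tolerance need not be $E$-compatible, as is seen from three objects with the values $0,0,2$ and the error bounds $0,2,0$. However, $x \, E \, y$ and $\varepsilon(x) \leq \varepsilon(y)$ imply $T(x) \subseteq T(y)$. So (H) holds, and $\RS(E,T)$ is a complete lattice.
\end{example}

\subsection{Compatibility with another equivalence}

Each tolerance $T$ is compatible with its kernel $\ker T = \{(x,y) \mid T(x) = T(y)\}$. It is therefore natural to ask how an equivalence $F$ must be related to $E$ if $F$-compatibility is to serve as well as $E$-compatibility. Note that $(X^F)^T = X^T$ for any $F$-compatible $T$ and $X \subseteq U$.

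Let $\Gamma(E,F)$ be the bipartite multigraph with the $E$-classes on one side and the $F$-classes on the other, in which each $x \in U$ is an edge joining $[x]_E$ to $[x]_F$. We identify a connected component with its set of edges. This set is a union of $E$-classes and also a union of $F$-classes. Two parallel edges count as a cycle, and a \emph{ray} is a one-way infinite path. The next lemma restates a folklore fact on orientations without sinks.

\begin{lemma} \label{Lem:Orientation}
A component $W$ of $\Gamma(E,F)$ includes a thin set $X$ with $X^F = W$ if and only if $W$ contains a cycle or a ray.
\end{lemma}

\begin{proof}
Given $X \subseteq W$, direct the edge $x \in W$ from $[x]_F$ to $[x]_E$ if $x \in X$, and in the opposite way otherwise. All orientations of $W$ arise like this. The set $X$ is thin if and only if an edge leaves each $E$-class of $W$, and $X^F = W$ if and only if an edge leaves each $F$-class of $W$.

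If an edge leaves every vertex, then by following such edges we find a cycle or a ray. Conversely, direct a given cycle or ray consistently. For each remaining vertex, choose an edge leading to a vertex closer to the cycle or ray, and direct it that way. No edge is chosen twice, and now an edge leaves every vertex. The other edges may be directed arbitrarily.
\end{proof}

\begin{theorem} \label{Thm:Graph}
For equivalences $E$ and $F$ on $U$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item For every $F$-compatible tolerance $T$, $\RS(E,T)$ is a complete lattice whose joins are coordinatewise unions.
\item $\RS(E,F)$ is a complete lattice whose joins are coordinatewise unions.
\item Each component of $\Gamma(E,F)$ that is not included in $\Sigma_E$ contains a cycle or a ray.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): The equivalence $F$ is an $F$-compatible tolerance.

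(b)$\Rightarrow$(c): By Lemma~\ref{Lem:C}(b), $\RS(E,F) = C(E,F)$. Let $W$ be a component not included in $\Sigma_E$. An $F$-class included in $\Sigma_E$ is a whole component, so each $F$-class of $W$ meets $N$. Thus $(W \cap N)^F = W$. Lemma~\ref{Lem:C}(c) gives a thin set $X$ with $X^F = W$, and Lemma~\ref{Lem:Orientation} applies.

(c)$\Rightarrow$(a): Applying Lemma~\ref{Lem:Orientation} to each component that meets $N$, we obtain a thin set $R$ with $N \subseteq R^F$. For $Y \subseteq N$, the set $X = R \cap Y^F$ is thin and $X^F = Y^F$. Hence $X^T = (X^F)^T = (Y^F)^T = Y^T$, and (a) follows from Lemma~\ref{Lem:C}.
\end{proof}

For $F = E$, any two elements of the same class are parallel edges. So (c) holds, and we recover \cite[Theorem~3.1]{JKR19}. Condition (c) also holds if neither $E$ nor $F$ has a singleton class, because every vertex then has degree at least two. Thus $\RS(E,T)$ is a complete lattice whenever $E$ and $\ker T$ have no singleton classes, even if $E \nsubseteq T$.

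\begin{remark}
Assume (c), and let $(T_i)_{i \in I}$ be any family of $F$-compatible tolerances. By (b), for each $\mathcal{H} \subseteq \wp(U)$ there is a set $Z$ with $Z_E = \bigcup_{X \in \mathcal{H}} X_E$ and $Z^F = \bigcup_{X \in \mathcal{H}} X^F$. Then $Z^{T_i} = \bigcup_{X \in \mathcal{H}} X^{T_i}$ for all $i$. So the tuples $(X_E,(X^{T_i})_{i \in I})$ form a complete lattice. For $F = E$ and finite $I$, this is the result of \cite{JKR19b}.
\end{remark}

\begin{corollary} \label{Cor:TwoEquivalences}
For equivalences $E$ and $F$ on $U$, $\RS(E,F)$ is a lattice if and only if each component of $\Gamma(E,F)$ without cycles and rays is included in $\Sigma_E$ or in $\Sigma_F$.
\end{corollary}

\begin{proof}
For $T = F$, the set $U_0$ is the union of the components included in $\Sigma_F$. By Lemma~\ref{Lem:Reduction}, these may be removed. For the remaining reduced pair, Theorem~\ref{Thm:Lattice} shows that being a lattice is equivalent to Theorem~\ref{Thm:Graph}(b).
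\end{proof}

\subsection{The general condition is hard to test}

A covering $\mathcal{C}$ of $U$ \emph{induces} the tolerance $\bigcup \{B \times B \mid B \in \mathcal{C}\}$. It is \emph{irredundant} if each of its members has an element belonging to no other member. The following result shows that, unless $\mathrm{P} = \mathrm{NP}$, condition (L) cannot be replaced by an equivalent condition checkable in polynomial time.

\begin{proposition} \label{Prop:Hard}
For finite $U$, deciding whether $\RS(E,T)$ is a lattice is coNP-hard, even if $E \subseteq T$ and $T$ is induced by an irredundant covering.
\end{proposition}

\begin{proof}
Let $\Phi$ be a formula in conjunctive normal form with variables $p_1,\ldots,p_n$, where $n \geq 2$. Let $V$ consist of two elements $c_\lambda$ and $f_\lambda$ for each literal $\lambda$, and let $V_0$ be the set of all $c_\lambda$. Let $N$ consist of elements $m_i$ for $1 \leq i \leq n$, elements $a_\lambda,b_\lambda$ for each literal $\lambda$, and elements $g_\gamma,h_\gamma$ for each clause $\gamma$. Put
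\begin{gather*}
S(m_i) = \{c_{p_i},c_{\neg p_i}\}, \qquad S(a_\lambda) = \{c_{\neg\lambda}\}, \qquad S(b_\lambda) = \{c_\lambda,f_\lambda\}, \\
S(g_\gamma) = S(h_\gamma) = V_0 \cup \{f_{\neg\lambda} \mid \lambda \in \gamma\},
\end{gather*}
and $S(X) = \bigcup_{z \in X} S(z)$ for $X \subseteq N$. On $U = N \cup V \cup \{o\}$, where $o$ is a new element, let $T$ be induced by the irredundant covering consisting of $N \cup \{o\}$ and the sets $\{v\} \cup \{z \in N \mid v \in S(z)\}$ for $v \in V$. The non-singleton $E$-classes are $\{m_1,\ldots,m_n\}$ and the sets $\{a_\lambda,b_\lambda\}$ and $\{g_\gamma,h_\gamma\}$. Then $E \subseteq T$, and $X^T = N \cup \{o\} \cup S(X)$ for nonempty $X \subseteq N$. Since no $S(z)$ is empty, (L) says that for each $Y \subseteq N$ there is a thin $X$ with $S(X) = S(Y)$. We show that this holds if and only if $\Phi$ is unsatisfiable.

Let $\alpha$ be the set of true literals of a satisfying assignment, and let $Y$ consist of all $m_i$ and all $b_\lambda$ with $\lambda \in \alpha$. Suppose that $X$ is thin and $S(X) = S(Y) = V_0 \cup \{f_\lambda \mid \lambda \in \alpha\}$. Every clause has a true literal, so $X$ contains no $g_\gamma$ or $h_\gamma$. For $\lambda \in \alpha$, we get $b_\lambda \in X$ and $b_{\neg\lambda} \notin X$, and $a_\lambda \notin X$ by thinness. Since $c_{\neg\lambda} \in S(X)$, we have $m_i \in X$, where $p_i$ is the variable of $\lambda$. Thus $X$ contains all $m_i$, a contradiction.

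Let $\Phi$ be unsatisfiable and $Y \subseteq N$. Put $Q = S(Y)$ and $\alpha = \{\lambda \mid f_\lambda \in Q\}$. Note that $\lambda \in \alpha$ implies $c_\lambda \in Q$. The set
\[ X_0 = \{b_\lambda \mid \lambda \in \alpha\} \cup \{a_\lambda \mid \lambda \notin \alpha \text{ and } c_{\neg\lambda} \in Q\} \]
is thin and $S(X_0) \subseteq Q$. Each element of $Q \setminus S(X_0)$ has the form $c_{\neg\lambda}$ with $\lambda \in \alpha$ and $\neg\lambda \notin \alpha$. Let $I$ be the set of indices of the variables of these literals. Then $S(m_i) \subseteq Q$ for $i \in I$. If $I \neq \{1,\ldots,n\}$, take $X = X_0 \cup \{m_i \mid i \in I\}$. Otherwise $V_0 \subseteq Q$, and $\alpha$ is the set of true literals of an assignment. This assignment falsifies some clause $\gamma$, so $S(g_\gamma) \subseteq Q$, and we take $X = X_0 \cup \{g_\gamma\}$. In both cases, $X$ is thin and $S(X) = Q$.
\end{proof}

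\section{Distributivity and regular double $p$-algebras} \label{Sec:Distributive}

In a bounded lattice, the \emph{pseudocomplement} $a^*$ is the greatest $b$ with $a \wedge b = 0$, and the \emph{dual pseudocomplement} $a^+$ is the least $b$ with $a \vee b = 1$. A \emph{regular double $p$-algebra} is a bounded distributive lattice in which these always exist and in which each $a$ is determined by $a^*$ and $a^+$. By \cite{Kat73}, distributivity could be omitted from this definition. A bounded lattice is \emph{coatomic} if each element other than $1$ is below a coatom.

The results of this section rest on the following condition. It may be compared with the description of tolerances induced by irredundant coverings in \cite[Theorem~3.4]{JarRad14}. The differences are that $x$ and $z$ are restricted to $N$, and that the elements of $T(z)$ need not be mutually related.
\begin{enumerate}
\item[(D)] For all $x \in N$ and $y \in T(x)$, there is $z \in N$ with $T(z) \subseteq T(x) \cap T(y)$.
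\end{enumerate}

\begin{lemma} \label{Lem:Necessity}
If $C(E,T)$ is distributive, then {\rm (D)} holds.
\end{lemma}

\begin{proof}
For $x \in N$ and $y \in T(x)$, let $a = \rho(\{x\}) = (\emptyset,T(x))$, $b = \rho(\{y\})$ and $c = \rho(U \setminus T(y))$. The second coordinate of $b \vee c$ is $U$, so $a \leq b \vee c$. On the other hand, $a \nleq c$, because $y \notin (U \setminus T(y))^T$. Distributivity now gives $a \wedge b \neq (\emptyset,\emptyset)$. By \eqref{Eq:Operations}, the set $(T(x) \cap T(y))_T \cap N$ is nonempty.
\end{proof}

For the converse, we use the standard construction of a complete Boolean lattice from a quasiorder. For $x \in U$ and $X \subseteq U$, let
\[ \dn x = \{z \in N \mid T(z) \subseteq T(x)\}, \qquad \dn X = \bigcup_{x \in X} \dn x, \qquad \beta(X) = (X^T)_T \cap N. \]
The sets $\dn X$ are the open sets of a topology on $N$, in which $\dn z$ is the least neighbourhood of $z \in N$. The regular open sets, that is, the sets $G = \operatorname{int}\operatorname{cl} G$, form a complete Boolean lattice $\mathbb{B}$. Its joins are $\bigvee G_i = \operatorname{int}\operatorname{cl} \bigcup G_i$. Its meets are intersections, because any intersection of open sets is open here.

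If $w \in \dn z \cap \dn x$, then $w \in T(w) \subseteq T(x)$, and hence $x \in T(w) \subseteq T(z)$. Therefore, (D) means that
\begin{equation} \label{Eq:Meeting}
z \, T \, x \iff \dn z \cap \dn x \neq \emptyset \qquad \text{for all $z \in N$ and $x \in U$.}
\end{equation}

\begin{lemma} \label{Lem:Model}
If {\rm (D)} holds, then $(A,B) \mapsto (A, B_T \cap N)$ is an isomorphism from $C(E,T)$ onto
\[ P = \{ (A,G) \in \Def(E) \times \mathbb{B} \mid \beta(A) \subseteq G \}. \]
The set $P$ is a complete sublattice of $\Def(E) \times \mathbb{B}$ and a coatomic regular double $p$-algebra.
\end{lemma}

\begin{proof}
We first show that $\beta(X) = \operatorname{int}\operatorname{cl} \dn X$ for all $X \subseteq U$. By \eqref{Eq:Meeting}, $\operatorname{cl} \dn X = X^T \cap N$. So we have to prove for $z \in N$ that $T(z) \subseteq X^T$ if and only if $\dn z \subseteq X^T$. One direction follows from $\dn z \subseteq T(z)$. For the other, let $\dn z \subseteq X^T$ and $y \in T(z)$. There is $w \in \dn z \cap \dn y$. Since $T(w)$ meets $X$, so does $T(y)$, and $y \in X^T$.

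It follows that $\beta$ maps $\wp(U)$ to $\mathbb{B}$, sends unions to joins, and fixes each $G \in \mathbb{B}$. Hence $P$ is closed under all joins and meets of $\Def(E) \times \mathbb{B}$. Our map sends $(A,(A \cup Y)^T)$ to $(A,\beta(A \cup Y)) \in P$, and it is an order-embedding by \eqref{Eq:Recover}. It is onto, because $\beta(A \cup G) = \beta(A) \vee G = G$ for $(A,G) \in P$.

As a complete sublattice of a complete Boolean lattice, $P$ satisfies both infinite distributive laws. So $a^*$ and $a^+$ exist for each $a = (A,G) \in P$. The pairs $(\emptyset,H)$ and $(A',N)$ belong to $P$ for all $H \in \mathbb{B}$ and $A' \in \Def(E)$, and
\[ (\emptyset,H) \leq a^* \iff G \cap H = \emptyset, \qquad a^+ \leq (A',N) \iff A \cup A' = U. \]
Thus $a^*$ determines $G$ and $a^+$ determines $A$, which proves regularity. Finally, the only element of $P$ with the first coordinate $U$ is the greatest element $(U,N)$. Therefore, $(U \setminus K,N)$ is a coatom for each $E$-class $K$, and each element other than $(U,N)$ is below one of these.
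\end{proof}

Lemma~\ref{Lem:Model} concerns $C(E,T)$ only. The next lemma shows that when $E \subseteq T$, condition (D) also forces every element of $C(E,T)$ to be a rough set.

\begin{lemma} \label{Lem:Dense}
If $E \subseteq T$ and {\rm (D)} holds, then {\rm (L)} holds.
\end{lemma}

\begin{proof}
Write $N$ as a disjoint union of thin sets $N_1$ and $N_2$, and define
\[ R_2 = \{z \in N \mid \dn z \cap N_1 = \emptyset\}, \qquad R_1 = \{z \in N_1 \mid \dn z \cap R_2 = \emptyset\}, \qquad R = R_1 \cup R_2. \]
The set $R_2$ is open, and $R_i \subseteq N_i$ for $i = 1,2$.

We claim that $R$ is thin. An $E$-class included in $R$ is included in neither $N_1$ nor $N_2$, so it has elements $z_1 \in R_1$ and $z_2 \in R_2$. Then $z_1 \, T \, z_2$, and by \eqref{Eq:Meeting}, $\dn z_1$ meets $\dn z_2 \subseteq R_2$. This contradicts $z_1 \in R_1$.

Next, $\dn z$ meets $R$ for each $z \in N$. Indeed, suppose that $\dn z \cap R_2 = \emptyset$. Then $z \notin R_2$, so there is $w \in \dn z \cap N_1$, and $\dn w \subseteq \dn z$ gives $w \in R_1$.

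For $Y \subseteq N$, let $X = R \cap \dn Y$. This set is thin and $X^T \subseteq Y^T$. Let $u \in T(y)$, where $y \in Y$. Choose $z \in \dn y \cap \dn u$ and then $w \in \dn z \cap R$. We have $w \in X$ and $w \in T(w) \subseteq T(u)$, so $u \in X^T$. Hence $X^T = Y^T$.
\end{proof}

\begin{theorem} \label{Thm:Distributive}
For an equivalence $E$ and a tolerance $T$ on $U$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\RS(E,T)$ is a distributive lattice.
\item $\RS(E,T)$ is a complete and coatomic regular double $p$-algebra, isomorphic to a complete sublattice of a complete Boolean lattice.
\item Conditions {\rm (D)} and {\rm (L)} hold.
\end{enumerate}
If $E \subseteq T$, these are equivalent to {\rm (D)} alone.
\end{theorem}

\begin{proof}
For $x \in N \cap U_0$, condition (D) is satisfied with $z = x$. So (D), like (L), holds for $(E,T)$ if and only if it holds for the reduced pair $(E',T')$ of Lemma~\ref{Lem:Reduction}.

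If (a) holds, then $\RS(E',T')$ is a distributive lattice. By Theorem~\ref{Thm:Lattice}, (L) holds and $\RS(E',T') = C(E',T')$. Lemma~\ref{Lem:Necessity} gives (D).

If (c) holds, then again $\RS(E',T') = C(E',T')$, and by Lemma~\ref{Lem:Model} this lattice has the properties listed in (b). So has its product with $\wp(U_0)$. The implication (b)$\Rightarrow$(a) is trivial, and the last claim follows from Lemma~\ref{Lem:Dense}.
\end{proof}

By (b), every distributive lattice $\RS(E,T)$ is a Heyting algebra, and so is its dual. For finite $U$ and $E \subseteq T$, the theorem gives a polynomial-time test for being a distributive lattice, in contrast with Proposition~\ref{Prop:Hard}. Without $E \subseteq T$, condition (D) alone does not suffice. It holds for the equivalences $E$ and $T$ with the classes $\{1,2\},\{3\}$ and $\{1\},\{2,3\}$, respectively, but by Corollary~\ref{Cor:TwoEquivalences} these do not give a lattice.

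\begin{remark}
Let $T$ be induced by an irredundant covering. The members of this covering are the neighbourhoods $T(b)$ whose elements are mutually $T$-related \cite{JarRad14}. Condition (CSub) of \cite{JKR19} requires that, for each such $b \in \Sigma_E \setminus \Sigma_T$, there is $z \in N$ with $T(z) = T(b)$.

This implies (D). Indeed, if $x \in N$ and $y \in T(x)$, then $x$ and $y$ lie in a member $T(b)$ of the covering, and $T(b) \subseteq T(x) \cap T(y)$. Either $b \in N$, or $b \neq x$ and (CSub) applies to $b$. Hence \cite[Theorem~4.7]{JKR19} remains true when compatibility is weakened to $E \subseteq T$.
\end{remark}

In \cite{JKR19}, distributivity is obtained by showing that $\RS(E,T)$ is a complete sublattice of $\Def(E) \times \wp(U)^T$. This property is characterized in \cite[Theorem~4.1]{JKR19} for compatible tolerances induced by irredundant coverings. We can remove the assumption on coverings and weaken compatibility to $E \subseteq T$.

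\begin{proposition} \label{Prop:Sublattice}
Let $E \subseteq T$. Then $\RS(E,T)$ is a complete sublattice of $\Def(E) \times \wp(U)^T$ if and only if {\rm (L)} holds and, for each $x \in \Sigma_E \setminus \Sigma_T$, the set $T(x)$ is a union of neighbourhoods $T(z)$ with $z \in N$.
\end{proposition}

\begin{proof}
On $U_0 = \Sigma_T$, the rough sets are the pairs $(X,X)$, and they form a complete sublattice of $\wp(U_0) \times \wp(U_0)$. So we may assume that $\Sigma_T = \emptyset$.

If $\RS(E,T)$ is a complete sublattice, then (L) holds by Theorem~\ref{Thm:Lattice}. With $Z_1$ and $Z_2$ as in Lemma~\ref{Lem:Meets}, the meet of $\rho(Z_1)$, $\rho(Z_2)$ and $\rho(\{x\})$ in the product is $(\emptyset,T(x))$. Therefore, $T(x) = X^T$ for a thin set $X \subseteq N$.

Conversely, the condition on neighbourhoods implies that each member of $\wp(U)^T$ equals $Y^T$ for some $Y \subseteq N$. Together with (L), this gives
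\[ \RS(E,T) = C(E,T) = \{(A,B) \in \Def(E) \times \wp(U)^T \mid A^T \subseteq B\}, \]
and this set is closed under all joins and meets of the product.
\end{proof}

\begin{example}
On $U = \{1,2,3,4,5\}$, let $\{1,2\}$ be the only non-singleton $E$-class, and let $T$ be induced by $\{\{1,2,3\},\{3,4\},\{4,5\}\}$. This tolerance is $E$-compatible. Since $T(1) = T(2) \subseteq T(3)$, condition (D) holds, and $\RS(E,T)$ is a regular double $p$-algebra. Yet $T$ is not induced by an irredundant covering, because no neighbourhood is included in $T(3) \cap T(4) = \{3,4\}$. Nor is $\RS(E,T)$ a complete sublattice of $\Def(E) \times \wp(U)^T$, since $T(5) = \{4,5\}$ violates the condition of Proposition~\ref{Prop:Sublattice}.
\end{example}

\section{A representation theorem} \label{Sec:Representation}

S.~D.~Comer \cite{Com95} showed that each complete atomic regular double Stone algebra is isomorphic to the rough set algebra of an equivalence. We now prove the corresponding result for $\RS(E,T)$. The first step, which describes the algebra by means of two Boolean lattices, is in the spirit of T.~Katri\v{n}\'ak's construction of regular double $p$-algebras \cite{Kat74}.

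Let $L$ be a complete and coatomic regular double $p$-algebra, and let $M$ be its set of coatoms. For $a \in L$ and $m \in M$, we define
\[ d = \bigwedge M, \qquad \mu(a) = \{m \in M \mid a \nleq m\}, \qquad \varphi(m) = m^+ \wedge d. \]

\begin{lemma} \label{Lem:Structure}
The interval $[0,d]$ is a complete Boolean lattice, $\bigvee_{m \in M} \varphi(m) = d$, and $a \mapsto (\mu(a), a \wedge d)$ is an isomorphism from $L$ onto
\[ Q = \{ (J,b) \in \wp(M) \times [0,d] \mid \varphi(m) \leq b \text{ for all } m \in J \}. \]
\end{lemma}

\begin{proof}
For $m \in M$, the conditions $m \in \mu(a)$, $a \vee m = 1$, $m^+ \leq a$ and $a^+ \leq m$ are equivalent. In particular, $a \wedge a^+ \leq d$ for all $a$. The map $\mu$ sends joins to unions, $\mu(m^+) = \{m\}$, and $\mu(b) = \emptyset$ for $b \leq d$. Since $L$ is coatomic, $a \vee b = 1$ if and only if $\mu(a) \cup \mu(b) = M$. Hence $\mu(a)$ determines $a^+$.

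Let $b \leq d$ and $e = d \wedge (b \vee b^*)$. Then $e^+ = d^+$. If $c \wedge e = 0$, then $c \wedge d \wedge b = 0$, so $c \wedge d \leq b^*$ and $c \wedge d \leq c \wedge e = 0$. Thus $e^* = d^*$, and regularity gives $e = d$. This means that $d \wedge b^*$ is a complement of $b$ in $[0,d]$, which is therefore a complete Boolean lattice.

For $a \in L$, put $a' = (a \wedge d) \vee \bigvee \{m^+ \mid m \in \mu(a)\}$. Then $a' \leq a$ and $\mu(a') = \mu(a)$, whence $a' \vee a^+ = 1$. Using $a \wedge a^+ \leq a \wedge d \leq a'$, we get
\[ a = a \wedge (a' \vee a^+) = a' \vee (a \wedge a^+) = a'. \]
It follows that our map is an order-embedding of $L$ into $Q$.

Given $(J,b) \in Q$, let $a = b \vee \bigvee \{m^+ \mid m \in J\}$. Then $\mu(a) = J$. The element $c = d \wedge b^*$ satisfies $c \wedge b = 0$ and $c \wedge m^+ = \varphi(m) \wedge b^* = 0$ for $m \in J$. Thus $a \leq c^*$, and $a \wedge d = a \wedge (b \vee c) = b$. So the map is onto. For $J = M$ and $b = \bigvee_{m \in M} \varphi(m)$, the element $a$ is below no coatom. Hence $a = 1$ and $b = d$.
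\end{proof}

\begin{theorem} \label{Thm:Representation}
A distributive lattice $L$ is isomorphic to $\RS(E,T)$ for some equivalence $E$ and some tolerance $T$ on the same set if and only if $L$ is a complete and coatomic regular double $p$-algebra.
\end{theorem}

\begin{proof}
The necessity is a part of Theorem~\ref{Thm:Distributive}. For the sufficiency, we use the notation of Lemma~\ref{Lem:Structure}. For $m \in M$, let
\[ K_m = \begin{cases} \{ (m,c,i) \mid 0 < c \leq \varphi(m) \text{ and } i \in \{0,1\} \} & \text{if } \varphi(m) \neq 0, \\ \{(m,0,0)\} & \text{if } \varphi(m) = 0. \end{cases} \]
Let $U$ be the union of these sets, and let $E$ have them as its classes. Denote the middle coordinate of $x \in U$ by $\ell(x)$, and define
\[ x \, T \, y \iff x = y \ \text{ or } \ \ell(x) \wedge \ell(y) \neq 0. \]
For $X \subseteq U$, put $J(X) = \{m \mid K_m \subseteq X\}$ and $b(X) = \bigvee_{x \in X} \ell(x)$. Then $(J(X),b(X)) \in Q$. Each $(J,b) \in Q$ arises in this way from the set
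\[ X = \bigcup_{m \in J} K_m \cup \{ (m,c,0) \mid m \in M \text{ and } 0 < c \leq b \wedge \varphi(m) \}. \]
Indeed, $J(X) = J$, and the infinite distributive law of $[0,d]$ gives $b(X) = \bigvee_{m \in M} (b \wedge \varphi(m)) = b$.

It remains to show that $\rho(X) \leq \rho(Y)$ if and only if $J(X) \subseteq J(Y)$ and $b(X) \leq b(Y)$. Clearly, $X_E \subseteq Y_E$ is equivalent to $J(X) \subseteq J(Y)$. An element $(m,0,0)$ belongs to $X^T$ if and only if $m \in J(X)$. By the infinite distributive law, any other element $x$ belongs to $X^T$ if and only if $\ell(x) \wedge b(X) \neq 0$. This proves the ``if'' part. If $b(X) \nleq b(Y)$, then $c = b(X) \wedge b(Y)^* \wedge \varphi(m) \neq 0$ for some $m \in M$, and $(m,c,0) \in X^T \setminus Y^T$. This proves the ``only if'' part. Hence $\RS(E,T) \cong Q \cong L$.
\end{proof}

In particular, all finite regular double $p$-algebras are rough set lattices $\RS(E,T)$. We end by showing that compatible tolerances do not suffice for this.

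\begin{proposition} \label{Prop:Identity}
If $T$ is $E$-compatible and $\RS(E,T)$ is distributive, then $a^{*++} = a^*$ for all $a \in \RS(E,T)$.
\end{proposition}

\begin{proof}
Here $\RS(E,T) = C(E,T)$ and (D) holds, so we may compute in the lattice $P$ of Lemma~\ref{Lem:Model}. In $P$, we have $(A,G)^+ = (U \setminus A,\beta(U \setminus A))$, and hence $(A,G)^{++} = (A,\beta(A))$. Let $a^* = (A,G)$ and $z \in G$. By compatibility, $\beta([z]_E) = \beta(\{z\}) \subseteq G$. Thus $k = ([z]_E,\beta(\{z\}))$ belongs to $P$, and the second coordinate of $a \wedge k$ is empty. The first coordinate is empty as well, since otherwise it would be $[z]_E$, while $z \in \beta([z]_E)$. So $k \leq a^*$ and $z \in A$. We have shown that $G \subseteq A$. Therefore, $G = \beta(G) \subseteq \beta(A) \subseteq G$ and $a^{*++} = a^*$.
\end{proof}

\begin{example}
Let $E$ have the classes $\{1,2\}$ and $\{3,4\}$, and let $T$ be induced by the covering $\{\{1,2,4\},\{2,3,4\}\}$. Then $E \subseteq T$ and (D) holds. Writing sets as strings, the distributive lattice $\RS(E,T)$ consists of
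\[ (\emptyset,\emptyset), \quad (\emptyset,124), \quad (\emptyset,234), \quad (\emptyset,U), \quad (12,U), \quad (34,U), \quad (U,U). \]
For $a = (\emptyset,124)$, we have $a^* = (\emptyset,234)$ and $a^{*++} = (\emptyset,\emptyset)$. By Proposition~\ref{Prop:Identity}, no compatible pair gives a lattice isomorphic to this one.
\end{example}

\section*{Some concluding remarks}

Compatibility makes $\RS(E,T)$ a lattice because it allows one element to be deleted from each non-singleton $E$-class of a set without changing the upper approximation. We have seen that much less is needed. For $E \subseteq T$, the exact hereditary requirement is (H), and the exact requirement for a distributive lattice is (D). Once $\RS(E,T)$ is a distributive lattice, it is a complete regular double $p$-algebra without any further assumption.

Two questions are left open. Proposition~\ref{Prop:Hard} gives only a lower bound, and we do not know whether the lattice property of $\RS(E,T)$ is in coNP. The pairs constructed in Theorem~\ref{Thm:Representation} need not satisfy $E \subseteq T$, and we have not determined which algebras arise, up to isomorphism, under this restriction.

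\end{document}
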